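\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hG}{\hat G}
\newcommand{\head}[1]{\par\medskip\noindent\textsc{#1:}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Exactness of CPA for randomly rotated matrices:\\
A short proof by orthogonal scattering paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Neu and Speicher
that the coherent potential approximation becomes exact, as $n\to\infty$,
for the $n$-orbital model with randomly rotated site potentials. The
hopping is bounded and translation-invariant. The limiting eigenvalue
distribution of the potential is arbitrary, so that Lloyd's Cauchy
disorder is covered. Distinct scattering paths become orthogonal, and this
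one fact both bounds the remainder of the scattering series and sums the
series. We obtain the one- and two-particle Green's functions at all
non-real energies. For a $C^1$ dispersion we also obtain the dc
conductivity wherever the self-energy has a non-real boundary value.
\end{abstract}

An electron in a disordered lattice is scattered by every site, and may
return to each of them many times. The coherent potential approximation
(CPA) \cite{Sov,VKE} chooses a homogeneous medium in which a single site
does not scatter on average, and then neglects the average of all the
remaining terms of the scattering series. For the Anderson model
\cite{And} these terms do not vanish in general, the Lloyd model
\cite{Llo} being the well-known exception.

Wegner \cite{Weg} found that a model with $n$ levels per site and Gaussian
matrix potentials obeys a CPA equation in the limit $n\to\infty$. Neu and
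Speicher \cite{NS} extended this to any distribution of the disorder by
means of randomly rotated matrices. Their derivation \cite{NSlong} starts
from Voiculescu's theorem on asymptotic freeness \cite{Voi}. It develops
non-crossing cumulants, resums the Dyson series once for each Green's
function, and continues the result analytically from large energies. The
theorem is restated for compactly supported disorder in \cite{SB}. Today
one can also obtain the one-particle function from Biane's subordination
theorem \cite{Bia}, and approach products of resolvents through its
operator-valued version \cite{BMS}. The work then lies in those theorems.

In this letter we prove the results of \cite{NS} directly from the
invariance of Haar measure. We stop the scattering series at finite $n$,
with an exact remainder, and evaluate one sum over pairs of paths. This
sum shows that the remainder decays geometrically at every non-real
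energy, and the same sum is the two-particle Green's function. We need no
cumulants, no subordination theorem and no concentration of measure. Nor
do we truncate the disorder or continue the result from large energies.

The ingredients have their own history. The series and its ladder
approximation are classical \cite{VKE,Vel}. The closest earlier work is
that of Haagerup \cite{Haa} and Lehner \cite{Leh}. Haagerup expanded the
resolvent of a sum of free variables in alternating centered products, and
Lehner used the orthogonality of these products to sum the series in
$L^2$; see also \cite{BBH}. The fixed-point form of the self-consistency
equation is due to Belinschi and Bercovici \cite{BB}, and the inequality
(\ref{theta}) below is familiar in that context. Our contribution is to
combine these ideas so that one calculation yields the whole theorem.

The model acts on $\ell^2(\mathbb Z^d)\otimes\mathbb C^n$ and has the
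Hamiltonian
\begin{equation}
H=H_0+H_1,\qquad
H_0=\sum_{r,s}v_{r-s}\,|r\rangle\langle s|\otimes 1,\qquad
H_1=\sum_r|r\rangle\langle r|\otimes f_r .
\end{equation}
Here $v_r=\int_q v(q)e^{iqr}$, where $\int_q$ is the normalized average
over the Brillouin zone and $v(q)$ is real and bounded. The potentials are
$f_r=u_rfu_r^*$, with independent Haar-distributed $u_r\in U(n)$ and a
deterministic hermitian matrix $f$. We assume that the eigenvalue
distribution of $f$ converges weakly, as $n\to\infty$, to a probability
measure $\mu$. No moments are required. We write $\langle\dots\rangle$ for
the ensemble average and $\tr=n^{-1}\operatorname{Tr}$. Limits of random
numbers are taken in mean as $n\to\infty$.

All that we need to know about the ensemble is Voiculescu's freeness
property \cite{Voi}. We prove it by the usual integration by parts
\cite{PV,CGM}. In the manner of \cite{BES}, we apply this to a second
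moment, which makes a separate variance estimate unnecessary.

\head{Lemma}
{\it Let $m\ge1$, let $p_1,\dots,p_m$ be bounded continuous functions with
$\int p_i\,d\mu=0$, and let $r_i\ne r_{i+1}$ for $1\le i<m$. Then
$\tr\big(p_1(f_{r_1})\cdots p_m(f_{r_m})\big)\to0$.}

\head{Proof}
Put $a_i=p_i(f_{r_i})$ and $W=a_1\cdots a_m$. We use induction on $m$, the
case $m=1$ being weak convergence. If $m>1$ and $r_m=r_1$, move $a_m$ to
the front of the trace and write $p_mp_1$ as a constant plus a function of
mean zero. This leaves two shorter words of the same kind.

So let $r_m\ne r_1$. For a matrix $Z$, let $\partial_Z$ act on words by
the product rule, sending each letter $a$ at the site $r_1$ to $[Z,a]$ and
all other letters to zero. Invariance under
$u_{r_1}\mapsto e^{\epsilon Z}u_{r_1}$ gives, for every fixed matrix $Y$,
\[
\big\langle \tr(Y\partial_ZW)\,\tr W^*
+\tr(YW)\,\tr(\partial_ZW^*)\big\rangle=0 .
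\]
This holds for anti-hermitian $Z$, hence by linearity for all $Z$. Here
$\tr(\partial_ZW^*)=\tr(ZM)$, where $M$ is a signed sum of at most $2m$
cyclic rotations of $W^*$. Take the matrix units $Z=e_{\alpha\beta}$ and
$Y=e_{\beta\alpha}$, sum over $\alpha,\beta$, and divide by $n$. Since
$n^{-1}\sum\tr(e_{\beta\alpha}Pe_{\alpha\beta}Q)=\tr P\,\tr Q$, we find
\[
\Big\langle \tr W^*\sum_{i:\,r_i=r_1}(c_{i-1}-c_i)\Big\rangle
=-\frac{\langle\tr(WM)\rangle}{n^2},\qquad
c_i=\tr(a_1\cdots a_i)\,\tr(a_{i+1}\cdots a_m).
\]
All the traces are bounded uniformly in $n$. In the sum, $c_0=\tr W$
occurs once, $c_m$ does not occur, and the other $c_i$ tend to zero by
induction. Hence $\langle|\tr W|^2\rangle\to0$.
\done

We come to the one-particle Green's function. Put $\hG=(z-H)^{-1}$ and
\[
G_j(\xi)=\int\frac{d\mu_j(x)}{\xi-x}\qquad(j=0,1),
\]
where $\mu_0$ is the distribution of $v(q)$ and $\mu_1=\mu$. The
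$R$-transform of the disorder is defined by
$R_1(G_1(\xi))=\xi-1/G_1(\xi)$, with the branch fixed near $\xi=i\infty$.
By a \emph{lattice operator} we mean a fixed bounded operator on
$\ell^2(\mathbb Z^d)$, acting trivially on the levels. If $Y$ is a random
operator with $n\times n$ blocks $Y_{rs}$ and $X$ is a lattice operator,
we write $Y\to X$ when $\tr Y_{rs}\to X_{rs}$ for all $r,s$. In
particular, the ensemble averages then converge.

\head{Theorem 1}
{\it For $\im z>0$ there is exactly one $\Sigma=\Sigma(z)$ with
$\im\Sigma\le0$ that solves the CPA equations
\begin{equation}\label{cpa}
g=G_0(z-\Sigma),\qquad \int t\,d\mu=0,\qquad\text{where}\quad
t(x)=\frac{x-\Sigma}{1-g\,(x-\Sigma)} .
\end{equation}
Put $\Sigma(\bar z)=\overline{\Sigma(z)}$ and $\zeta=z-\Sigma$. Then, for
every non-real $z$,
\begin{equation}\label{one}
\hG\to D:=(\zeta-H_0)^{-1}.
\end{equation}
Moreover $\Sigma$ is analytic and equals $R_1(g)$, continued in $z$ from
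$i\infty$. Thus the diagonal part $g=D_{rr}$ and the Fourier transform of
the limiting Green's function satisfy
\begin{equation}\label{R}
g=G_0\big(z-R_1(g)\big),\qquad
\tilde G(q;z)=\frac1{z-v(q)-R_1(g)} .
\end{equation}}

\head{Proof}
We first solve (\ref{cpa}). Let $\eta=\im z>0$ and
$h_j(\xi)=1/G_j(\xi)-\xi$. For $\im\xi>0$ we have
$\int|\xi-x|^{-2}d\mu_j=-\im G_j(\xi)/\im\xi$, and therefore
\begin{equation}\label{var}
\int\Big|\frac1{\xi-x}-G_j(\xi)\Big|^2d\mu_j(x)
=|G_j(\xi)|^2\,\frac{\im h_j(\xi)}{\im\xi}.
\end{equation}
In particular $\im h_j\ge0$. Given $\zeta=z-\Sigma$ with
$\im\zeta\ge\eta$, put $g=G_0(\zeta)$ and $w=\Sigma+1/g=z+h_0(\zeta)$.
Then $\im w\ge\eta$, so that
\[
t(x)=\frac1{g^2}\Big(\frac1{w-x}-g\Big)
\]
is bounded and continuous, whatever $\mu$ may be. The CPA condition says
that $G_1(w)=g$, or equivalently $\zeta=z+h_1(w)$. Its solutions are thus
the fixed points of
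\begin{equation}\label{F}
F_z(\zeta)=z+h_1\big(z+h_0(\zeta)\big)
\end{equation}
in the half-plane $\im\zeta\ge\eta$. There $h_0$ is bounded, since it is
continuous and tends to $-v_0$ at infinity. So $F_z$ maps this half-plane
continuously into a compact subset of itself, and Brouwer's theorem gives
a fixed point.

Fix any solution, and use its complex conjugate at $\bar z$. Let $A=D-g$
be the off-diagonal part of $D$, and let
$\kappa=\sum_s|A_{rs}|^2=\sum_s|A_{sr}|^2$. By Parseval's formula and
(\ref{var}), $\kappa=|g|^2(\im w-\eta)/\im\zeta$ and
$\int|t|^2d\mu=|g|^{-2}(\im\zeta-\eta)/\im w$. Hence
\begin{equation}\label{theta}
\theta:=\kappa\int|t|^2d\mu
=\Big(1-\frac\eta{\im\zeta}\Big)\Big(1-\frac\eta{\im w}\Big)<1 .
\end{equation}

Next we show that scattering paths are orthogonal. Let a prime mark the
quantities belonging to a second non-real energy $z'$, and put
\begin{equation}\label{K}
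t_r=t(f_r),\qquad \lambda=\int tt'\,d\mu,\qquad K_{rs}=A_{rs}A'_{sr}.
\end{equation}
A \emph{path} is a finite, possibly empty, sequence of sites in which
consecutive sites differ. For two paths,
\begin{equation}\label{orth}
\tr\big(t_{r_1}\cdots t_{r_k}\,t'_{s_l}\cdots t'_{s_1}\big)\to
\begin{cases}
\lambda^k&\text{if }(r_1,\dots,r_k)=(s_1,\dots,s_l),\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, if just one path is empty, or if $r_k\ne s_l$, this is the Lemma.
If $r_k=s_l$, write $tt'=(tt'-\lambda)+\lambda$ in the middle. The first
term vanishes in the limit by the Lemma, and the second shortens both
paths, so that (\ref{orth}) follows by induction.

Let $T=t(H_1)$ and $T_k=T(AT)^{k-1}$ for $k\ge1$. Since $A_{rr}=0$, the
blocks of $T_k$ are sums over paths of
$A_{r_1r_2}\cdots A_{r_{k-1}r_k}\,t_{r_1}\cdots t_{r_k}$. So (\ref{orth})
gives, for every lattice operator $X$,
\begin{equation}\label{pair}
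T_k\to0,\qquad
T_kXT'_l\to\delta_{kl}\,\lambda^k
\diag\Big(\sum_s(K^{k-1})_{rs}X_{ss}\Big)_{r\in\mathbb Z^d}.
\end{equation}
To justify the termwise limit, let $P_\Omega$ project onto a finite set
$\Omega$ of sites. The columns of any lattice operator $L$ are square
summable, so $\|(1-P_{\tilde\Omega})LP_\Omega\|$ is small for all large
finite $\tilde\Omega$. Also, $T$ and $T'$ are uniformly bounded and
commute with these projections. Working from the right, we can therefore
confine each summation index to a finite set, with an arbitrarily small
error that is uniform in $n$ and in the disorder. The limiting sums
converge absolutely, because $\sum_s|K_{rs}|\le\sqrt{\kappa\kappa'}$. The
same cutoff shows that a relation $Y\to X$ with uniformly bounded $\|Y\|$
may be multiplied on either side by lattice operators.

Now we expand the resolvent. With $V=H_1-\Sigma$ we have $\hG=D+\hG VD$
and $V=T-gVT$. Together these give
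\[
\hG V=(D+\hG VD)T-g\hG VT=DT+\hG V\,AT .
\]
Iterating, and inserting the result in $\hG=D+\hG VD$, we get the exact
identity
\begin{equation}\label{series}
\hG=S_N+\hG V\,AT_ND,\qquad S_N=D+\sum_{k=1}^NDT_kD .
\end{equation}
The factor $\hG V=\hG(\zeta-H_0)-1$ has norm at most
$1+\|\zeta-H_0\|/\eta$, however large $f$ is. We measure the remainder by
the seminorms $\|Y\|_s^2=\langle\tr(Y^*Y)_{ss}\rangle$. They satisfy
$\|ZY\|_s\le c\|Y\|_s$ if $\|Z\|\le c$, and the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
\big\langle|\tr(Y^*Z)_{rs}|\big\rangle\le\|Y\|_r\,\|Z\|_s .
\end{equation}
Taking the adjoint of $\hG$, $D$, $A$, $T_k$ or $S_N$ replaces $z$ by
$\bar z$. Apply (\ref{pair}) to the energies $(\bar z,z)$ and to
$X=A^*A$. Then $\lambda=\int|t|^2d\mu$, while $X_{ss}$ and the row sums of
$K$ all equal $\kappa$. Thus $T_N^*A^*AT_N\to\theta^N$, and so
\begin{equation}\label{rem}
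\limsup_{n\to\infty}\|\hG-S_N\|_s\le C\,\theta^{N/2}
\end{equation}
with $C$ independent of $N$. The same argument applies at $\bar z$. But
$S_N\to D$ for every $N$, by (\ref{pair}). Since $\theta<1$, (\ref{rem})
and (\ref{cs}) with $Y=1$ prove (\ref{one}).

This holds for every solution of (\ref{cpa}), so $D$, and with it
$\Sigma$, is unique. The entries of $D$ and $H_0D$ are limits of locally
uniformly bounded analytic functions of $z$. Hence
$\zeta=(1+(H_0D)_{00})/g$ is analytic. Finally,
$\Sigma=w-1/G_1(w)=R_1(g)$. The branch is the stated one, because
$w-z=h_0(\zeta)$ stays bounded as $z\to i\infty$.
\done

The two-particle Green's function is the limit of
$\langle\tr(\hG_{rs}\hG'_{s'r'})\rangle$. It is the case
$X=|s\rangle\langle s'|$ of the next statement, for which no new estimate
is needed.

\head{Theorem 2}
{\it Let $z,z'$ be non-real, let $X$ be a lattice operator, and put
$b_r=(DXD')_{rr}$. With $\lambda$ and $K$ as in (\ref{K}), the operator
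$\lambda K$ has norm less than one on $\ell^\infty(\mathbb Z^d)$, and
\begin{equation}\label{two}
\hG X\hG'\to\Pi:=DXD'+\lambda D\diag(y)D',\qquad y=(1-\lambda K)^{-1}b .
\end{equation}
If $g\ne g'$, the limit satisfies the ladder equation of \cite{NSlong},
\begin{equation}\label{BS}
\Pi=DXD'+\frac{R_1(g)-R_1(g')}{g-g'}\;D\diag(\Pi_{rr})D' .
\end{equation}}

\head{Proof}
By Cauchy--Schwarz, $|\lambda|\sum_s|K_{rs}|\le\sqrt{\theta\theta'}<1$. By
(\ref{pair}),
\[
S_NXS'_N\to DXD'+\lambda D\diag\Big(\sum_{k=0}^{N-1}(\lambda K)^kb\Big)D',
\]
and the right side tends to $\Pi$ as $N\to\infty$. The error is
$(\hG-S_N)X\hG'+S_NX(\hG'-S'_N)$. By (\ref{cs}), the trace of its $(r,s)$
block has mean modulus at most
\[
\|X\|\,\big(\|(\hG-S_N)^*\|_r\,\|\hG'\|_s
+\|S_N^*\|_r\,\|\hG'-S'_N\|_s\big).
\]
By (\ref{rem}) and the bound $\|\hG\|\le1/|\im z|$, this vanishes when
first $n$ and then $N$ tends to infinity. This proves (\ref{two}).

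Since $D_{rs}D'_{sr}=K_{rs}+gg'\delta_{rs}$ and $y=b+\lambda Ky$, we have
$\Pi_{rr}=(1+gg'\lambda)y_r$. From $t=(x-\Sigma)(1+gt)$ we get
\[
t'(1+gt)-t(1+g't')=(\Sigma-\Sigma')(1+gt)(1+g't').
\]
Integration over $\mu$ yields
$(g-g')\lambda=(\Sigma-\Sigma')(1+gg'\lambda)$. Hence
$(g-g')\lambda y_r=(\Sigma-\Sigma')\Pi_{rr}$, which turns (\ref{two}) into
(\ref{BS}).
\done

For the conductivity, let the periodic function $v(q)$ be $C^1$, and let
the velocity $J_j$ be the lattice operator with symbol
$\partial v/\partial q_j$. Put
$\delta_\eta(E)=(\hG(E-i\eta)-\hG(E+i\eta))/2\pi i$. We keep the constant
prefactor $2\pi e^2/\mathcal V$ of \cite{NS} and define
\[
\sigma_\eta(E,E')=\frac{2\pi e^2}{\mathcal V}\lim_{n\to\infty}
\sum_{j=1}^d\big\langle\tr\big(\delta_\eta(E)J_j\,
\delta_\eta(E')J_j\big)_{00}\big\rangle .
\]
The Kubo--Greenwood conductivity at frequency $\omega$, zero temperature
and Fermi energy $E_F$ is
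$\sigma(\omega,0)=\omega^{-1}\int_{E_F-\omega}^{E_F}
\sigma_{0^+}(E,E+\omega)\,dE$.

\head{Theorem 3}
{\it Let $v(q)$ be $C^1$. For all real $E,E'$ and all $\eta>0$, with
$\zeta=\zeta(E+i\eta)$ and $\zeta'=\zeta(E'+i\eta)$,
\begin{equation}\label{kubo}
\sigma_\eta(E,E')=\frac{2\pi e^2B}{\mathcal V}\,
\frac{\im\zeta}{\pi}\,\frac{\im\zeta'}{\pi},\qquad
B=\int_q\frac{|\nabla v(q)|^2}{|v(q)-\zeta|^2\,|v(q)-\zeta'|^2}.
\end{equation}
If $\Sigma$ has a finite boundary value at $E_F$, with
$\varrho=-\pi^{-1}\im\Sigma(E_F+i0^+)>0$, then
\begin{equation}\label{dc}
\lim_{\omega\to0}\sigma(\omega,0)=\frac{2\pi e^2B}{\mathcal V}\,\varrho^2,
\end{equation}
where $B$ is evaluated at $\zeta=\zeta'=\zeta(E_F+i0^+)$.}

\head{Proof}
For $X=J_j$ and any two non-real energies,
\[
b_r=\int_q\frac{\partial v/\partial q_j}{(\zeta-v)(\zeta'-v)}=0,
\]
because the integrand is the derivative of a periodic function of $q_j$.
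(The symmetry $v_{-r}=v_r$ used in \cite{NS} is not needed.) Theorem 2
therefore gives $\hG J_j\hG'J_j\to DJ_jD'J_j$. Combining the four choices
$z=E\pm i\eta$, $z'=E'\pm i\eta$ gives (\ref{kubo}).

If $v(q)$ is constant, both sides of (\ref{dc}) vanish. Otherwise it
suffices to show that $\zeta(z)$ extends continuously to a neighborhood of
$E_F$. By (\ref{var}), $h_0$ maps the open upper half-plane into itself.
So $\zeta_F=\zeta(E_F+i0^+)$ is a fixed point of $F_{E_F}$ in that
half-plane. The support of $\mu_0$ is a nondegenerate interval, so $G_0$
is not rational and $h_0$ is not a M\"obius map. The Schwarz--Pick lemma
now gives $|\partial_\zeta F_{E_F}(\zeta_F)|<1$. By the implicit function
theorem, $F_z$ has a fixed point near $\zeta_F$ that is analytic in $z$
near $E_F$. For $\im z>0$ it equals $\zeta(z)$, by the uniqueness in
Theorem 1.
\done

The two classical cases can be read off from (\ref{F}). For the
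semi-circle distribution of variance $\tau$ one has $h_1=-\tau G_1$, which
gives Wegner's equation $g=G_0(z-\tau g)$. For the Cauchy distribution of
width $\gamma$ one has $h_1=\pm i\gamma$ in the upper and lower
half-plane. This gives Lloyd's solution $g=G_0(z\pm i\gamma)$ for
$\pm\im z>0$. The absence of moments causes no difficulty, because the
disorder enters our estimates only through the bounded function $t$ and
the bounded operator $\hG V$.

The proof also shows at which point CPA ceases to be an approximation. The
identity (\ref{series}) holds equally for the Anderson model with
independent scalar potentials. There the $t_r$ commute, so a path that
visits two sites twice each contributes
$\langle t_rt_st_rt_s\rangle=(\int t^2d\mu)^2$. Such are the terms that
CPA neglects. Random rotations remove all of them as $n\to\infty$, and
(\ref{theta}) ensures that the remainder of the series contributes nothing
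either.

\end{document}
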